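# The limiting price of anarchy of dynamic network congestion games is uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dynamic network congestion game, $n$ players cross a graph in synchronous rounds, observe one another, and pay for each edge according to the number of players using it in the same round. Bertrand, Markey, Sadhukhan and Sankur introduced these games, and asked how to compute the evolution of the social optimum and of the prices of anarchy and stability as $n$ grows. We study this question for pure strategies and affine costs with non-negative integer coefficients.

The social optimum, unless it is zero, is asymptotic to a constant times $n$, $n^{3/2}$ or $n^2$, and the inefficiency of equilibria in which players ignore their observations tends to $1$ or to $3\sqrt2/4$. For general Nash equilibria, we show that the computation asked for is impossible. With zero-cost cycles allowed, as in the original model, the price of anarchy of a fixed network can follow any sufficiently regular function between $1+\varepsilon$ and $(1-\varepsilon)n$ that is computable in time polynomial in $n$. Its possible finite limits are exactly the limit-computable reals that are at least $1$. In the same setting, it is undecidable whether the price of stability tends to $1$ or to $3\sqrt2/4$. Boundedness of the price of anarchy is undecidable even if every move before the target has positive cost.

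## 1 Introduction

In a congestion game [15], selfish players choose resources whose costs increase with their load. The price of anarchy [13] compares the worst Nash equilibrium with the social optimum, and the price of stability does the same for the best equilibrium. A network usually serves a large population whose size is not known in advance. It is therefore natural to fix the network and regard both ratios as functions of the number of players.

**Large populations.** For static games these functions are well behaved. With polynomial costs, the price of anarchy tends to $1$ under heavy demand. This was shown for non-atomic games by Colini-Baldeschi et al. [9], under conditions on the growth of the demands, and for atomic games with positive costs and bounded individual demands by Wu et al. [18]. On series-parallel networks, the equilibria for all population sizes can even be described together in Presburger arithmetic [4]. Known examples in which the ratio keeps oscillating use non-polynomial costs [10].

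**Dynamic network congestion games.** Bertrand, Markey, Sadhukhan and Sankur [3] introduced *dynamic network congestion games* (dynamic NCGs), in which players choose one edge per round and only simultaneous use of an edge causes congestion. A player may thus wait on a cycle for the traffic to clear, and may react to the moves of the others. Strategies that do not react are called *blind*.

The algorithms of [3] compute both ratios for a given number of players. The long-term aim stated there is verification for arbitrarily many players. The paper closes with the problem of computing how the two ratios, and the costs of optima and equilibria, evolve as the population grows.

**Our contributions.** We address this problem for pure strategies and affine costs with coefficients in $\mathbb N$, excluding the trivial case in which the target can be reached for free.

1. The social optimum is asymptotic to $cn^\gamma$, where $\gamma\in\{1,3/2,2\}$ can be read off the graph (Theorem 2). The ratio between the cost of any blind equilibrium and the optimum tends to $3\sqrt2/4$ if $\gamma=3/2$, and to $1$ otherwise (Theorem 6).
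2. The price of anarchy always lies between $1$ and $n$. Let $\varphi$ be computable in time polynomial in $n$, with $1+\varepsilon\le\varphi(n)\le(1-\varepsilon)n$ for large $n$. If $n(\varphi(n)-1)$ is eventually non-decreasing and $\varphi(n')\sim\varphi(n)$ whenever $n'\sim n$, then some fixed network has price of anarchy asymptotic to $\varphi$ (Theorem 11).
3. The finite limits of the price of anarchy are exactly the limit-computable reals that are at least $1$, and deciding whether it is bounded is $\Sigma^0_2$-complete (Corollaries 12 and 13).
4. It is undecidable whether the price of stability tends to $1$ or to $3\sqrt2/4$ (Theorem 15). By the first result, no wider gap is possible.

The constructions for items 2–4 use cycles of zero-cost edges, which the model of [3] permits. A variant shows that boundedness of the price of anarchy is undecidable even when all edges, except the loop on the target, have positive cost (Theorem 14).

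The main idea is to place a computation off the equilibrium path. A crowd accepts an expensive edge only if it can punish a member who leaves. We design the network so that punishing requires the crowd to simulate a counter machine, with players serving as the units of the counters. The deviator profits from any mistake in the simulation. The expensive equilibrium then exists exactly when the machine accepts the size of the crowd.

**Comparison with related work.** The closest works are [3] and its timed extension [12], which treat a given number of players, and [4], which treats all numbers of players in a static model. The waiting room of Section 2 is a discrete relative of single-road departure-time models with flow congestion [8]. Theorem 6 uses the potential of Beckmann et al. [1], and the relation between equilibria and optima at half the demand that is familiar for affine costs [16].

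That threats can be hard to compute is known for repeated games [5]. Letting an opponent audit a simulation through cost gadgets is a standard idea in weighted timed games [6]. Counter programs were encoded in linear constraints in [2], and termination of a single integer linear-constraint loop was recently proved undecidable [19, 20]. Our encoding (Lemma 7) is easier, because an adversary chooses among several constraints, and it does not use these results. The difficulty here is to enforce such constraints among identical players with non-decreasing costs, while controlling all other equilibria.

## 2 Preliminaries

### 2.1 Dynamic network congestion games

An *arena* is a finite directed graph $(V,E)$ with a source $\mathsf{src}$ and a target $\mathsf{tgt}$. The target is reachable from every vertex, and its only outgoing edge is a loop of cost $0$. Throughout, each edge $e$ has an affine cost function $f_e\colon x\mapsto a_ex+b_e$ with $a_e,b_e\in\mathbb N$.

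A *route* is a walk from $\mathsf{src}$ that ends at its first visit to $\mathsf{tgt}$. Its *solo cost* is the sum of $f_e(1)$ over its steps. We assume that all routes have positive solo cost, since otherwise all optima and equilibria cost $0$.

At time $0$, all $n$ players are on $\mathsf{src}$. In step $t$, which leads from time $t$ to time $t+1$, each player takes an outgoing edge of their vertex. If $l$ players take $e$ in this step, each of them pays $f_e(l)$. The cost of a player is the sum of these payments, or $+\infty$ if the player never reaches $\mathsf{tgt}$.

A *history* lists the positions of all players up to some time, and a *strategy* maps histories to moves. A *blind* strategy follows a fixed walk. We often use the fact that moves are simultaneous: what the others do in step $t$ does not depend on what Player $i$ does in step $t$.

### 2.2 Social optima and equilibria

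The *social cost* of a strategy profile is the sum of the players' costs, and $\mathrm{Opt}(n)$ is its minimum. A profile is a *Nash equilibrium* (NE) if no player can pay less by changing strategy alone. A *blind NE* is defined in the same way within the blind strategies. We write $\mathrm{PoA}(n)$ and $\mathrm{PoS}(n)$ for the largest and smallest social cost of an NE, divided by $\mathrm{Opt}(n)$.

We use two results of [3]. First, blind NEs always exist, and they are NEs. Second, $\mathrm{PoA}(n)$ and $\mathrm{PoS}(n)$ are computable from the arena and $n$.

Every player pays at least the minimum solo cost. Since $f_e(n)\le nf_e(1)$, every player can also ensure paying at most $n$ times this amount. Hence
$$1\le \mathrm{PoS}(n)\le\mathrm{PoA}(n)\le n .$$

A *waiting room* is a vertex $w$ with two outgoing edges: a loop of constant cost $1$, and an exit to $\mathsf{tgt}$ of cost $x\mapsto x$. Let
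$$s(n)=\max\{s\in\mathbb N\mid s(s+1)/2\le n-1\}=\sqrt{2n}+O(1).$$

**Lemma 1.** *Consider a waiting room $w$ in a game with $n$ players.*

*(a) If all players are on $w$, the least total cost of reaching $\mathsf{tgt}$ is $\frac43n^{3/2}+O(n)$. It is achieved with each player paying at most $2\sqrt n+O(1)$.*

*(b) Against any fixed strategies of the others, a player on $w$ can reach $\mathsf{tgt}$ at cost at most $s(n)+1$.*

*(c) If all players are on $w$, the others can force a given player to pay at least $s(n)+1$.*

*Proof.* (a) The $l$-th player to exit after $t$ loops adds $t+2l-1$ to the total, so an optimal schedule selects the $n$ smallest of these numbers. There are $v^2/4+O(v)$ pairs $(t,l)$ with $t+2l-1\le v$. Hence the $j$-th smallest number is $2\sqrt j+O(1)$, which gives both claims.

(b) Let $s=s(n)$. Suppose the player keeps looping, and let $e_t$ be the number of others who exit in the step following the player's $t$-th loop. Exiting in that step instead would cost $t+e_t+1$ in total. If $t+e_t\ge s+1$ for all $0\le t\le s$, then $\sum_te_t\ge(s+1)(s+2)/2>n-1$, which is impossible.

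(c) The others send $s,s-1,\dots,1$ players through the exit in successive steps. ∎

## 3 Socially-optimal strategy profiles

An edge is *flat* if $a_e=0$, and *sloped* otherwise. A cycle is *free* if $a_e=b_e=0$ on all its edges. Let $Z$ be the set of vertices lying on free cycles; it contains $\mathsf{tgt}$. Let $U$ be the set of vertices reachable from $\mathsf{src}$ along flat edges. The *exponent* of the arena is
$$\gamma=\begin{cases}1&\text{if }U\cap Z\ne\emptyset,\\ 3/2&\text{if }U\cap Z=\emptyset\text{ and }U\text{ contains a cycle of flat edges},\\ 2&\text{otherwise.}\end{cases}$$

**Theorem 2.** *For every arena there is $c>0$ such that $\mathrm{Opt}(n)\sim cn^\gamma$.*

The theorem follows from Lemmas 3 and 5 below. The three lemmas of this section are proved in Appendix A, and their implicit constants depend only on the arena.

**Lemma 3.** *If $\gamma=1$, there is $c>0$ such that social optima and blind NEs all have social cost $cn+O(1)$.*

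For $\gamma>1$ we use a fractional relaxation. A *flow* $x$ assigns non-negative weights to finitely many routes, and its *value* is the total weight. Let $x_{e,t}$ be the weight of the routes that take $e$ in step $t$, and put
$$Q(x)=\sum_{e,t}a_ex_{e,t}^2,\qquad A(x)=\sum_{e,t}a_ex_{e,t},\qquad B(x)=\sum_{e,t}b_ex_{e,t}.$$
A profile of finite cost induces an integer flow $x$ of value $n$, and its social cost is $Q(x)+B(x)$. For real $z>0$, let $\Phi(z)$ be the infimum of $Q+A+B$ over the flows of value $z$.

**Lemma 4.** *Let $\gamma>1$, and let $x$ be the flow of a social optimum or of a blind NE with $n$ players. Its social cost is $O(n^\gamma)$, and $A(x)=O(n^{\gamma-1/2})$.*

**Lemma 5.** *If $\gamma>1$, there is $c>0$ such that $\Phi(z)\sim cz^\gamma$ and $\mathrm{Opt}(n)\sim cn^\gamma$.*

## 4 Nash equilibria

### 4.1 Blind Nash equilibria

**Theorem 6.** *In every arena, all blind NEs with $n$ players have social cost $(\gamma2^{1-\gamma}+o(1))\,\mathrm{Opt}(n)$. In particular, $\mathrm{PoS}(n)\to1$ if $\gamma\ne3/2$, and $\limsup_n\mathrm{PoS}(n)\le3\sqrt2/4$ in all cases.*

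*Proof.* Lemma 3 covers $\gamma=1$, so let $\gamma>1$. Let $x$ be the flow of a blind NE, and $S$ its social cost. Let
$$\lambda=\min_\pi\sum_{(e,t)\in\pi}f_e(x_{e,t}+1),$$
where $\pi$ ranges over routes, viewed as sets of pairs (edge, step). No player pays more than $\lambda$. Evaluating the sum on the players' own routes gives
$$S\le n\lambda\le\sum_{e,t}x_{e,t}f_e(x_{e,t}+1)=S+A(x).$$
By Lemma 4, $S=n\lambda+o(n^\gamma)$.

Let $\Psi=Q/2+A+B$. Since $\Psi(2y)=2(Q+A+B)(y)$, the infimum of $\Psi$ over flows of value $z$ is $2\Phi(z/2)$. Moreover, $\Psi$ is convex in the loads, and its partial derivatives at $x$ are $f_e(x_{e,t}+1)$. Every flow $y$ of value $z$ therefore satisfies
$$\Psi(y)\ge\Psi(x)+\lambda z-S-A(x)\ge2\Phi(n/2)+\lambda(z-n)-A(x).$$
Take $z=(1+\delta)n$ with $0<|\delta|<1$, and pass to the infimum over $y$. By Lemmas 4 and 5,
$$\delta\lambda n\le\big(2^{1-\gamma}c\,((1+\delta)^\gamma-1)+o(1)\big)n^\gamma .$$
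Letting $\delta$ tend to $0$ from both sides yields $\lambda n\sim\gamma2^{1-\gamma}cn^\gamma$. ∎

### 4.2 Computing with linear constraints

We now turn to general NEs. We first describe, without reference to an arena, the task that the punishing players will have to perform.

A *linear system* of dimension $d$ has a finite non-empty alphabet $\Sigma$. For each letter $\sigma$, it has a finite conjunction $\Gamma_\sigma(\xi,\xi',N)$ of inequalities $\ell(\xi,\xi',N)\ge0$. Here $\xi$ and $\xi'$ are vectors of $d$ *registers*, and each $\ell$ is affine with integer coefficients.

An *$N$-invariant* is a non-empty set $I\subseteq\{0,\dots,N\}^d$ such that, for all $\xi\in I$ and $\sigma\in\Sigma$, some $\xi'\in I$ satisfies $\Gamma_\sigma(\xi,\xi',N)$. We call such a $\xi'$ a *response* to $\sigma$. The *height* $h(N)$ is the least value of $\max_{\xi\in I}\xi_1$ over all $N$-invariants $I$. It is $+\infty$ if there is no $N$-invariant.

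The definition involves no initial vector. This will allow the deviator to ignore any finite prefix of a play.

**Lemma 7.** *Let $R(N,y,d)$ be a predicate on $\mathbb N^3$, given by a program together with a time bound polynomial in $N+y+d$. One can construct a linear system, of some dimension $d$, such that $h(N)=+\infty$ for $N<d$, and*
$$h(N)=\min\{y\le N\mid R(N,y,d)\}\qquad\text{for }N\ge d,$$
*where $\min\emptyset=+\infty$.*

*Proof.* **A counter game.** A counter game has finitely many states, among them an initial state $q_0$ and two absorbing states $\bot$ and $\top$. It also has a vector $v$ of counters. Each state $q$ carries an update vector $\delta(q)$ with entries in $\{-1,0,1\}$, which is zero for $\bot$ and $\top$.

In configuration $(q,v)$, Challenger picks a bit $i$, and then Defender picks a bit $j$. The next state is $q'=\Delta(q,\operatorname{sgn}v,i,j)$ for a fixed table $\Delta$, and the counters become $v+\delta(q')$. Defender wins if $\bot$ is never reached.

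We claim that one can construct such a game and a number $N_0$ with the following property. For $N\ge N_0$ and $y,d\le N$, all plays from $(q_0,(N,y,d,0,\dots,0))$ keep the counters in $\{0,\dots,N\}$, and Defender can win if, and only if, $R(N,y,d)$ holds.

Indeed, deterministic time $2^{O(m)}$ equals alternating space $O(m)$, effectively [7]. So the complement of $R$ is accepted by an alternating Turing machine that never uses more than $O(\log N)$ cells on these inputs. Challenger makes its existential choices and Defender its universal ones. Acceptance leads to $\bot$, and rejection to $\top$.

The tape is stored in counters in the usual way. Cut it into a fixed number of segments of $\lfloor\log_2N\rfloor-1$ bits. Represent each segment by two stacks, and each stack by a binary number with a leading $1$. Pushing, popping and initialising the tape then reduce to copying, doubling and halving numbers not exceeding $N$. This proves the claim.

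**The system.** Register $1$ is reserved for $y$. The other registers hold the counters $v$, one flag $\nu_j$ per counter, and one bit $b_q$ per state. We add unused registers so that the dimension $d$ is at least $N_0$.

A vector is *well formed* if its flags are bits and $b$ is the indicator vector of a state $q\ne\bot$. Each $\Gamma_\sigma$ requires $\xi$ and $\xi'$ to be well formed. There are four letters, with the following further requirements, where vectors are compared componentwise:

- $\mathsf{reset}$: $\;q'=q_0$, $\;v'=(N,\xi'_1,d,0,\dots,0)$, and $\nu'\le v'$;
- $i\in\{0,1\}$: $\;q'\in\{\Delta(q,\nu,i,0),\Delta(q,\nu,i,1)\}$, $\;v'=v+\sum_pb'_p\,\delta(p)$, and $\nu'\le v'$;
- $\mathsf{halve}$: $\;q'=\top$, $\;\nu'=\nu$, and $0\le v-2v'\le\nu$.

These are conjunctions of linear inequalities. To express a condition on finitely many bits, bound each of them by $1$, and require Hamming distance at least $1$ from every forbidden assignment.

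**From $R$ to an invariant.** Let $N\ge d$ and $y\le N$ satisfy $R(N,y,d)$. Let $I$ consist of the well-formed vectors of $\{0,\dots,N\}^d$ with $\xi_1=y$ that are of one of two kinds:

- $(q,v)$ is reachable from the initial configuration and winning for Defender, and $\nu=\operatorname{sgn}v$;
- $q=\top$ and $\nu\ge\operatorname{sgn}v$.

Respond to $\mathsf{reset}$ with the initial configuration, and to a bit with a winning move of Defender, taking $\nu'=\operatorname{sgn}v'$ in both cases. Respond to $\mathsf{halve}$ with $v'=\lfloor v/2\rfloor$. This shows that $I$ is an $N$-invariant, so $h(N)\le y$.

**From an invariant to $R$.** Let $I$ be an $N$-invariant. If a vector of $I$ has $\nu_j=0$, then repeating $\mathsf{halve}$ shows that $v_j$ is divisible by every power of $2$. Hence $v_j=0$. Responses to $\mathsf{reset}$, $0$ and $1$ also satisfy $\nu\le v$, so they satisfy $\nu=\operatorname{sgn}v$.

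Take a response to $\mathsf{reset}$, and let $y$ be its first register. Then $y,d\le N$. Successive responses to the bits of Challenger form a strategy of Defender that avoids $\bot$. Thus $R(N,y,d)$ holds, and $y\le\max_{\xi\in I}\xi_1$. ∎

### 4.3 An arena that enforces a linear system

Fix a linear system of dimension $d$ and an integer $D\ge1$. We build an arena $\mathcal A$, in which edges have cost $0$ unless stated otherwise.

**Registers.** The *register vertices* are the triples $(j,u,u')\in\{1,\dots,d\}\times\{0,1\}^2$, with all edges of the form $(j,u,u')\to(j,u',u'')$. Suppose that $\mu(p)$ players stand on each register vertex $p$, and let $|\mu|$ be their total number. The distribution $\mu$ *encodes* the numbers
$$\xi_j=\mu(j,1,0)+\mu(j,1,1),\qquad\xi'_j=\mu(j,0,1)+\mu(j,1,1),\qquad N_j=\sum_{u,u'}\mu(j,u,u').$$
If these players all take register edges, the new $\xi$ is the old $\xi'$. They can give the new $\xi'_j$ any value from $0$ to $N_j$.

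**Tests.** A *test* $\tau$ carries an affine function $\tau(\mu)=\sum_p\alpha_\tau(p)\mu(p)+\beta_\tau$ with integer coefficients. The *ordinary* tests are:

- $\ell(\xi,\xi',N_1)$ for each inequality $\ell\ge0$ of $\Gamma_\sigma$, available at the letter $\sigma$;
- the *null test* $0$, and the tests $N_j-N_{j'}$ for $j\ne j'$, available at every letter.

Two *special* tests are also available at every letter. They are the *slow* test, with function $-D\xi'_1-1$, and the *fast* test, with function $0$.

Let $\alpha$ be the largest $|\alpha_\tau(p)|$ over all tests. Let $\beta\ge0$ be the largest $-\beta_\tau$ over the ordinary tests. Choose integers $K>\alpha$ and $c>L$, where $L=K+\alpha$. By taking both large, we can make $K/c$ any prescribed rational in $(0,1)$. Put
$$\theta(x)=K(x-1)+c+\beta .$$

**Roads.** Each test $\tau$ has a road
$$z^\tau\to r^\tau_L\to r^\tau_{L-1}\to\dots\to r^\tau_0 .$$
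Its first edge has constant cost $c+\beta-L+\beta_\tau\ge0$, and its other $L$ edges have cost $x\mapsto x$. For each register vertex $p$, put $\omega=K+\alpha_\tau(p)\in\{1,\dots,L\}$, and add a private path of $1+L-\omega$ edges from $p$ to $r^\tau_\omega$. We call this path a *ramp*.

The end $r_0^\tau$ of an ordinary road is $\mathsf{tgt}$. The fast road ends in a waiting room $w$. The slow road ends in a vertex $w'$ whose only edge leads to $w$.

**Entrance.** The letters are vertices, and there is one more vertex, $\mathsf{gate}$. The remaining edges are as follows.

| From | To | Cost |
|---|---|---|
| $\mathsf{src}$ | $\mathsf{gate}$ | $x\mapsto\theta(x)$ |
| $\mathsf{gate}$ | $\mathsf{tgt}$, and every register vertex | $0$ |
| $\mathsf{src}$ | every letter | $0$ |
| letter $\sigma$ | every letter, and $z^\tau$ for each $\tau$ available at $\sigma$ | $0$ |

**The cost of a road.** Suppose that at time $t$, Player $i$ is on $z^\tau$ together with $j$ other players, and that the register distribution is $\mu$. Player $i$ reaches $r^\tau_\omega$ at time $t+1+L-\omega$.

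Apart from these $j$ players, only those who enter a ramp of $\tau$ in step $t$ can share an edge of this road with Player $i$. One who comes from $p$ shares exactly $K+\alpha_\tau(p)$ edges. So Player $i$ pays on the road at most
$$\theta(|\mu|+1)+\tau(\mu)+Lj,\tag{1}$$
with equality if all players on register vertices enter the ramps of $\tau$ in step $t$.

With $n$ players, call a number $k\le n$ *sustainable* if $k=dN+1$ for some $N$ with $D\,h(N)\le s(n)$.

**Lemma 8.** *Fix the strategies of all players except Player $i$. Suppose that at time $1$, Player $i$ is on a letter and exactly $m$ players are on $\mathsf{gate}$.*

*(a) If these $m$ players all move to $\mathsf{tgt}$ in step $1$, then Player $i$ can pay at most $c$.*

*(b) If $m+1$ is not sustainable, then Player $i$ can pay less than $\theta(m+1)$.*

*Proof.* Consider the continuations of the history in which Player $i$ stays on the letters and the others follow their strategies. Along them, the number of other players on letters never increases. Choose a continuation that minimises this number. Let $\mathcal H$ consist of that continuation and all its extensions of the same kind.

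After a history $\eta\in\mathcal H$, no other player leaves the letters in the next step. Since moves are simultaneous, this remains true if Player $i$ moves to some $z^\tau$ in that step. Player $i$ is then alone on $z^\tau$. Likewise, the register distribution $\mu_\eta$ after that step does not depend on the move of Player $i$. Registers are entered only from $\mathsf{gate}$, so $|\mu_\eta|\le m$.

In case (a) we have $\mu_\eta=0$. By (1), an ordinary test with $\beta_\tau=-\beta$ then costs $c$.

For (b), suppose that Player $i$ cannot pay less than $\theta(m+1)$. Let $\eta\in\mathcal H$ end with Player $i$ on the letter $\sigma$. By (1), every ordinary test $\tau$ available at $\sigma$ satisfies
$$\theta(|\mu_\eta|+1)+\tau(\mu_\eta)\ge\theta(m+1).$$
The null test gives $|\mu_\eta|=m$, and then $\tau(\mu_\eta)\ge0$ for all these tests. Hence all $N_j$ equal $N=m/d$, and the vectors $\xi_\eta,\xi'_\eta$ encoded by $\mu_\eta$ satisfy $\Gamma_\sigma(\xi_\eta,\xi'_\eta,N)$.

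By (1) and Lemma 1(b), the slow test lets Player $i$ finish at cost at most $\theta(m+1)-D(\xi'_\eta)_1+s(n)$. Hence $D(\xi'_\eta)_1\le s(n)$.

We claim that $I=\{\xi'_\eta\mid\eta\in\mathcal H\}$ is an $N$-invariant. Given $\eta\in\mathcal H$ and any letter $\sigma$, let $\zeta\in\mathcal H$ extend $\eta$ by the move of Player $i$ to $\sigma$. Since $|\mu_\eta|=|\mu_\zeta|=m$, all $m$ players take register edges between these two distributions. Thus $\xi_\zeta=\xi'_\eta$, and $\xi'_\zeta\in I$ is a response to $\sigma$.

It follows that $D\,h(N)\le s(n)$, so $m+1$ is sustainable. ∎

**Lemma 9.** *Suppose that at time $1$, Player $i$ is on a letter and $m$ players are on $\mathsf{gate}$, where $m+1=dN+1$ is sustainable. Then the other players can force Player $i$ to pay at least $\theta(m+1)$. If $h(N)=0$, the $m$ players on $\mathsf{gate}$ can do so on their own.*

*Proof.* Fix an $N$-invariant $I$ with $\xi_1\le h(N)$ for all $\xi\in I$. The $m$ players form $d$ groups of size $N$, one per register. The remaining players stay on the letters until instructed otherwise below.

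Whenever Player $i$ is on a letter $\sigma$ at time $t$, the groups move so that their distribution at time $t+1$ encodes a vector $\xi\in I$ and a response $\xi'\in I$ to $\sigma$. For $t=1$ they choose $\xi$ freely, and afterwards $\xi$ is the previous $\xi'$.

Staying on the letters forever costs $+\infty$. So suppose that Player $i$ moves from $\sigma$ to $z^\tau$, arriving at time $t$. All $m$ players then enter the ramps of $\tau$ in step $t$. By (1), the road costs at least $\theta(m+1)+\tau(\mu)$. If $\tau$ is ordinary or fast, then $\tau(\mu)\ge0$, and we are done.

If $\tau$ is slow, the road costs at least $\theta(m+1)-Dh(N)-1$. When $h(N)=0$, the exit from $w$ supplies the missing unit. Otherwise, all players still on letters move to the start of the fast road in step $t$. They reach $w$ at time $t+L+2$. So do Player $i$ and the $m$ others, who pass through $w'$. By Lemma 1(c), Player $i$ can then be made to pay a further $s(n)+1\ge Dh(N)+1$. ∎

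**Proposition 10.** *In $\mathcal A$ we have $\mathrm{Opt}(n)=cn$. The social costs of NEs are exactly the numbers*
$$cn+k\big(K(k-1)+\beta\big),\qquad\text{where }k=0\text{ or }k\text{ is sustainable.}$$

*Proof.* Every route has solo cost at least $c$, and some ordinary road has solo cost exactly $c$. Sending the players through this road one at a time costs $cn$.

Consider an NE in which $k$ players go to $\mathsf{gate}$. They then move to $\mathsf{tgt}$, since every other continuation has positive cost, and so they pay $\theta(k)$ each. By Lemma 8(a), every other player pays exactly $c$. If $k\ge1$, one of the $k$ players could instead go to a letter in step $0$, so $k$ is sustainable by Lemma 8(b).

Conversely, let $k$ be $0$ or sustainable. Send $k$ players through $\mathsf{gate}$ to $\mathsf{tgt}$. Send the others to the letters, and from there through the cheapest road one at a time. The latter pay $c$ and cannot improve. The former gain nothing by deviating at $\mathsf{gate}$. If one of them deviates in step $0$, all other players apply Lemma 9. This profile is an NE. ∎

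### 4.4 The price of anarchy as a function of the number of players

**Theorem 11.** *Let $\varphi\colon\mathbb N\to\mathbb Q$ be computable in time polynomial in $n$. Assume that:*

1. *for some $\varepsilon>0$ and all large $n$, $\;1+\varepsilon\le\varphi(n)\le(1-\varepsilon)n$;*
2. *$n(\varphi(n)-1)$ is eventually non-decreasing;*
3. *$\varphi(n')/\varphi(n)\to1$ whenever $n\to\infty$ and $n'/n\to1$.*

*Then there is an arena, with affine costs and with free cycles, in which $\mathrm{PoA}(n)\sim\varphi(n)$.*

For example, the price of anarchy can grow like $n^a$ for any rational $a\in(0,1)$, like $\log\log n$, or like the inverse Ackermann function. It can also oscillate like $3+\sin(\ln n)$.

*Proof.* We may take $\varepsilon<1$ rational. Let $F(n)=n(\varphi(n)-1)$ for large $n$ and $F(n)=0$ otherwise, so that $F$ is non-decreasing. Put $q=1-\varepsilon/2$, and choose an integer $C\ge1$ with $C^2\varepsilon>2$. Apply Lemma 7 to the predicate
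$$R(N,y,d)\iff q\,(dN)^2\le F\big(\lfloor(Cdy)^2/2\rfloor\big),$$
and build $\mathcal A$ with $D=Cd$ and $K/c=q$. Given $n$, put
$$y^*=\lfloor s(n)/D\rfloor,\qquad n^*=\lfloor(Dy^*)^2/2\rfloor,\qquad N^*=\Big\lfloor\tfrac1d\sqrt{F(n^*)/q}\Big\rfloor .$$
Then $n^*\le n$ and $n^*\sim n$. We show that, for large $n$, the largest sustainable number is $dN^*+1$.

If $dN+1$ is sustainable, then $h(N)\le y^*$ and $R(N,h(N),d)$ holds. Since $F$ is non-decreasing, $N\le N^*$.

Conversely, $R(N^*,y^*,d)$ holds by definition. For large $n$ we have $dN^*\ge\sqrt{\varepsilon n^*}-d$ and $dy^*\le\sqrt{2n}/C$. By the choice of $C$, this gives $N^*\ge\max(d,y^*)$, and hence $h(N^*)\le y^*$. Also $dN^*\le n\sqrt{(1-\varepsilon)/q}$, which is at most $n-1$ for large $n$. So $dN^*+1$ is sustainable.

Proposition 10 now gives
$$\mathrm{PoA}(n)-1\sim\frac{q\,(dN^*)^2}{n}\sim\frac{F(n^*)}{n^*}=\varphi(n^*)-1 .$$
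Therefore $\mathrm{PoA}(n)\sim\varphi(n^*)\sim\varphi(n)$. ∎

A real number is *limit-computable* if it is the limit of a computable sequence of rationals. No computable rate of convergence is required, so the class contains uncomputable numbers such as Chaitin's halting probability.

**Corollary 12.** *A real $\Lambda$ equals $\lim_n\mathrm{PoA}(n)$ for some arena if, and only if, $\Lambda\ge1$ and $\Lambda$ is limit-computable.*

*Proof.* The condition is necessary because $\mathrm{PoA}(n)\ge1$ is computable. For $\Lambda=1$, take a single edge of constant cost.

Let $\Lambda>1$. Choose a computable sequence of rationals $\Lambda_n\to\Lambda$ within a compact subinterval of $(1,\infty)$. Replace $\Lambda_n$ by the last term produced within $n$ computation steps, or by the first term if none has been produced yet. The sequence is now computable in time polynomial in $n$. Put $F(n)=\max_{j\le n}j(\Lambda_j-1)$. Then $F$ is non-decreasing and $F(n)\sim(\Lambda-1)n$, so Theorem 11 applies to $\varphi(n)=1+F(n)/n$. ∎

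**Corollary 13.** *From a Turing machine $\mathcal M$ and a rational $q\in(0,1)$, one can compute an arena in which $\mathrm{PoA}(n)\to1$ if $\mathcal M$ halts, and $\mathrm{PoA}(n)\sim qn$ otherwise. Deciding whether the price of anarchy of an arena is bounded is $\Sigma^0_2$-complete.*

*Proof.* Let $R(N,y,d)$ state that $\mathcal M$ does not halt within $N$ steps, and build $\mathcal A$ with $D=1$ and $K/c=q$. If $\mathcal M$ halts, then $h(N)=+\infty$ for all large $N$, so sustainable numbers are bounded independently of $n$. Otherwise $h(N)=0$ for all $N\ge d$, and for large $n$ some $k>n-d$ is sustainable. Proposition 10 gives the first claim.

Boundedness is in $\Sigma^0_2$ because $\mathrm{PoA}(n)$ is computable. Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete [17]. Let $R(N,y,d)$ state that a given enumeration outputs a new element in its $N$-th step. If the set is finite, then $\mathrm{PoA}(n)\to1$ as above. Otherwise $k=n$ is sustainable for infinitely many $n$, and for these $\mathrm{PoA}(n)\ge q(n-1)$. ∎

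### 4.5 Arenas with positive costs

In Lemma 8, the deviator waits at no cost and may gain only one unit. When every step has a price, the deviator needs a gain proportional to the size of the crowd. Probabilistic automata provide such a gain.

**Theorem 14.** *Boundedness of the price of anarchy is undecidable for arenas in which $b_e\ge1$ for every edge other than the loop on $\mathsf{tgt}$. This holds even under the promise that $\mathrm{PoA}(n)$ is either $O(1)$ or $\Theta(\sqrt n)$.*

*Proof.* The following problem is undecidable [11, 14]. The input consists of rational stochastic $d\times d$ matrices $M_\sigma$, a rational probability vector $\iota$, a vector $\chi\in\{0,1\}^d$ and a rational $\rho$. The question is whether some word $u$ satisfies $\iota M_u\chi>\rho$, where $M_u$ is the product of the matrices along $u$.

Add a letter $\mathsf{reset}$, and consider the following linear system, with denominators cleared:
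$$\Gamma_\sigma:\ \ \xi'=\xi M_\sigma,\ \ \xi'\chi\le\rho N;\qquad\qquad\Gamma_{\mathsf{reset}}:\ \ \xi'=N\iota,\ \ \xi'\chi\le\rho N .$$
Let the integer $G\ge1$ bound the sum of the absolute values of the coefficients in each inequality. Build $\mathcal A$ without the special tests and without $w$ and $w'$. Then add $G$ to the cost of every edge except the loop on $\mathsf{tgt}$. The exponent is $3/2$, so $\mathrm{Opt}(n)=\Theta(n^{3/2})$. Every NE costs $O(n^2)$.

*Suppose that no word exceeds $\rho$.* Let all players go through $\mathsf{gate}$ to $\mathsf{tgt}$, paying $\theta(n)+2G$ each. If one deviates to the letters, the others form $d$ groups of size $N=\lfloor(n-1)/d\rfloor$ or $N+1$, the first being of size $N$.

They play as in Lemma 9, starting from $\xi=\lfloor N\iota\rfloor$ and keeping $\xi'=\lfloor N\iota M_u\rfloor$. Here $u$ is the word spelt by the deviator since the last $\mathsf{reset}$, or since the start. The unrounded vectors satisfy the constraints, so every available test has value at least $-G$. The deviator makes at least three steps, and thus pays at least $\theta(n)+2G$. This profile is an NE of cost $\Theta(n^2)$, so $\mathrm{PoA}(n)=\Theta(\sqrt n)$.

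*Suppose that $\iota M_u\chi>\rho$.* Constants may now depend on $u$. Consider an NE in which $k$ players go to $\mathsf{gate}$. As before, they then move to $\mathsf{tgt}$.

Let a player who is on a letter at time $1$ go on to spell the word $\mathsf{reset}\cdot u$ repeatedly, $\lceil\sqrt n\rceil$ times. Each other player leaves the letters at most once, so during some repetition at most $\sqrt n$ of them leave. At any position of this repetition, the player could enter an available test $\tau$ instead of continuing. By (1), the total cost would be at most
$$\theta(|\mu|+1)+\tau(\mu)+O(\sqrt n),$$
where $\mu$ is the next register distribution.

For a player who goes to the letters in the NE itself, $\mu=0$. Such a player therefore pays $O(\sqrt n)$.

If $k\ge1$, let one of the $k$ players deviate in this way, and put $m=k-1$. None of these deviations is profitable, and $|\mu|\le m$. So at each position of the chosen repetition, the null test gives $|\mu|=m-O(\sqrt n)$, and all available tests have value at least $-O(\sqrt n)$. In particular, $N_1=m/d+O(\sqrt n)$. Only $O(\sqrt n)$ players leave the registers between consecutive positions, so each $\xi$ is within $O(\sqrt n)$ of the preceding $\xi'$.

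By induction along $\mathsf{reset}\cdot u$, at the last position we have
$$\xi'=\tfrac md\,\iota M_u+O(\sqrt n)\qquad\text{and}\qquad\xi'\chi\le\rho\,\tfrac md+O(\sqrt n).$$
This forces $m=O(\sqrt n)$. Every player thus pays $O(\sqrt n)$, and $\mathrm{PoA}(n)=O(1)$. ∎

## 5 The price of stability

So far, threats have sustained wasteful behaviour. We now use them to sustain a small group of guards, who enforce an optimal schedule on all other players.

**Theorem 15.** *From a Turing machine $\mathcal M$, one can compute an arena, with affine costs and with free cycles, in which $\mathrm{PoS}(n)\to3\sqrt2/4$ if $\mathcal M$ halts, and $\mathrm{PoS}(n)\to1$ otherwise.*

*Proof.* Take the arena $\mathcal A$ built from $\mathcal M$ in Corollary 13, rename its source $o$, and let $J=K+2$. Add a new source and the following edges, of cost $0$ unless stated otherwise:

- an edge $\mathsf{src}\to o$ of cost $x\mapsto x$;
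- a *highway* $\mathsf{src}\to u_0\to u_1\to u_2\to u_3\to\mathsf{tgt}$, with a loop of constant cost $J$ on $u_0$ and cost $x\mapsto Jx$ on the last edge;
- an edge from $\mathsf{gate}$ to a new vertex $\mathsf{post}$, and edges from $\mathsf{post}$ to itself, to $\mathsf{tgt}$ and to $u_3$.

A player who visits $u_0$ or $\mathsf{post}$ visits no vertex of $\mathcal A$ afterwards, except $\mathsf{tgt}$. Hence the proofs of Lemma 8(b), and of Lemma 9 for $h(N)=0$, remain valid. Time is shifted by one, and costs are counted from $o$.

The new arena has exponent $3/2$. In a profile of cost $O(n^{3/2})$, only $O(n^{3/4})$ players go to $o$. The highway is a waiting room with a delayed exit and with costs multiplied by $J$. By Lemma 1(a),
$$\mathrm{Opt}(n)\sim\tfrac43Jn^{3/2}.$$

*Suppose that $\mathcal M$ does not halt.* For large $n$, choose $k=dN+1$ with $3J\sqrt n\le k\le3J\sqrt n+d$. Then $k$ is sustainable and $h(N)=0$.

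Let $k$ guards go through $o$ and $\mathsf{gate}$ to $\mathsf{post}$, wait until all other players have finished, and move to $\mathsf{tgt}$. Each guard pays $k+\theta(k)$, which is at most $Jk$ for large $n$. The other players follow an optimal schedule on the highway, each paying at most $J(2\sqrt n+O(1))\le k$. The social cost is $(1+o(1))\mathrm{Opt}(n)$.

Deviations are handled as follows.

- A highway player who goes to $o$ pays at least $k+1$.
- Suppose that a highway player deviates at $u_0$, or that a guard goes to $u_0$. The remaining guards, at least $k-1$ of them, wait on $\mathsf{post}$ from time $3$ on. The deviator cannot be on $u_2$ before time $3$. When the deviator is on $u_2$, the guards move to $u_3$. The deviator then pays at least $Jk$.
- A guard who moves from $o$ to a letter is punished by the other guards, using Lemma 9.
- A guard who has reached $\mathsf{gate}$ has no cost left to save.

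The profile is thus an NE, and $\mathrm{PoS}(n)\to1$.

*Suppose that $\mathcal M$ halts.* Sustainable numbers are then bounded by a constant $k_0$. By Lemma 8(b), in every NE at most $k_0$ players move from $o$ to $\mathsf{gate}$.

Consider a player who is on $u_0$ at time $1$. The moves from $o$ are made in step $1$, so nothing this player does from time $1$ on can affect them. Thus the player shares the last edge of the highway only with those who leave $u_0$ in the same step, and with at most $k_0$ others. By the argument of Lemma 1(b), the player pays at most $JS$, where $S=s(n)+1+k_0$.

Take a best NE, and let $e_t$ be the number of players who leave $u_0$ after $t$ loops. Each of them pays at least $J(t+e_t)$, so $e_t\le\bar e_t:=\max(S-t,0)$. We have $\sum_t\bar e_t=n+O(\sqrt n)$. By Theorem 6, this NE costs $O(n^{3/2})$, so $\sum_te_t\ge n-O(n^{3/4})$. Consequently,
$$\sum_te_t(t+e_t)\ \ge\ \sum_t\bar e_t(t+\bar e_t)-2S\sum_t(\bar e_t-e_t)\ \ge\ \sqrt2\,n^{3/2}-O(n^{5/4}).$$
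Hence $\liminf_n\mathrm{PoS}(n)\ge\sqrt2/(4/3)=3\sqrt2/4$. Theorem 6 gives the matching upper bound. ∎

## 6 Conclusion and future works

For affine dynamic NCGs, social optima and blind equilibria follow three simple growth laws. Once players may react to one another, the price of anarchy of a fixed network can converge to any limit-computable real that is at least $1$. Neither its limit nor that of the price of stability can be computed from the network, even when these limits are promised to exist.

We do not know whether Corollary 12 and Theorem 15 hold when all moves before the target have positive cost. It also remains to determine which values between $1$ and $3\sqrt2/4$ are limits of the price of stability. Finally, our punishments need not be credible, so the possible growth rates for subgame-perfect equilibria are a separate question.

## A Proofs of Section 3

Any $|V|$ consecutive steps of a walk contain a cycle. Before the first visit to $Z$, such a cycle is not free, so it costs at least $1$. This gives the following fact.

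$(*)$ *A route of solo cost at most $\lambda$ visits $Z$ before time $(\lambda+1)|V|$.*

**Proof of Lemma 3.** Let $c$ be the least solo cost of a route that has a flat prefix ending in $Z$. Against blind strategies, a player can follow this route, pausing on a free cycle at the end of the prefix until the others have finished. So every player pays at most $c$ in a blind NE.

In any profile, a player who pays less than $c$ takes a sloped edge before visiting $Z$. By $(*)$, this happens within the first $c|V|$ steps. Fewer than $c$ players use that edge in that step. There are thus at most $c^2|V||E|$ such players, and $\mathrm{Opt}(n)\ge cn-O(1)$. ∎

**Proof of Lemma 4.** A social optimum is a blind NE for the marginal costs
$$lf_e(l)-(l-1)f_e(l-1)=a_e(2l-1)+b_e .$$
In both cases, therefore, $x$ is a blind NE for non-decreasing costs $g_e$ with $f_e(l)\le g_e(l)\le2f_e(l)$ for $l\ge1$. Let $\lambda\ge1$ be the minimum over routes of $\sum g_e(x_{e,t}+1)$. Every player has $g$-cost at most $\lambda$, so $Q(x)+B(x)\le n\lambda$.

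After a first visit to $Z$, a player could wait for free until the others have finished, and then follow a simple path to $\mathsf{tgt}$. So the part of each route after that visit costs $O(1)$, and contributes $O(1)$ to $A(x)$. By $(*)$, all other contributions come from the first $O(\lambda)$ steps. By Cauchy–Schwarz, they total $O(\sqrt{\lambda\,Q(x)})$. Hence
$$A(x)=O(n+\lambda\sqrt n).\tag{2}$$
If $\gamma=2$, the trivial bound $\lambda=O(n)$ finishes the proof.

Let $\gamma=3/2$. Fix a flat walk from $\mathsf{src}$ to a vertex on a flat cycle, and a simple path from that vertex to $\mathsf{tgt}$. For $0\le j<T$, let $\pi_j$ be the route that goes round the cycle $j$ times in between. Different $\pi_j$ take any given edge of the final path in different steps. Averaging over $j$ therefore gives $\lambda=O(T+A(x)/T)$.

Taking $T=\lceil\sqrt{A(x)}\rceil$ gives $\lambda=O(\sqrt{A(x)})$. With (2), this yields $A(x)=O(n)$, and then $\lambda=O(\sqrt n)$. ∎

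**Proof of Lemma 5.** Let $y$ be a flow of value $n$, and let each player independently draw a route according to $y/n$. The load of $(e,t)$ has mean $y_{e,t}$ and second moment at most $y_{e,t}^2+y_{e,t}$. Hence $\mathrm{Opt}(n)\le\Phi(n)$.

Let $c=\liminf_n\mathrm{Opt}(n)/n^\gamma$, which is finite by Lemma 4. Since $\Phi$ is non-decreasing, it suffices to show that $c>0$ and that $\limsup_z\Phi(z)/z^\gamma\le c$. Below, $x$ is the flow of a social optimum with $n$ players.

*The case $\gamma=2$.* Every route takes a sloped edge within its first $|V|$ steps. So $Q(x)\ge n^2/(|V||E|)$, and $c>0$. Scaling $x$ by $z/n$ shows that $\limsup_z\Phi(z)/z^2\le Q(x)/n^2\le\mathrm{Opt}(n)/n^2$ for every $n$.

*The case $\gamma=3/2$: positivity.* Let $T=\lceil\sqrt n\rceil$. If at least half of the players take a sloped edge within the first $T$ steps, then $Q(x)\ge n^2/(4T|E|)$. Otherwise, at least half of them stay in $U$ for $T$ steps, and each of these pays at least $\lfloor T/|V|\rfloor$. Hence $c>0$.

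*The case $\gamma=3/2$: stretching time.* For each integer $k\ge1$, we construct a flow that behaves like $x$ slowed down by a factor $k+1$.

Let $p=|V|!$ and $H=p\lceil n^{1/4}\rceil$. For an offset $u\in\{0,\dots,H-1\}$, assign step $t$ to the *block* $j(t)=\lfloor(t+u)/H\rfloor$. For uniformly random $u$, the mean of $Hj(t)$ is $t$.

Consider a player's route. Let $t_1<t_2<\cdots$ be its sloped steps, and put $t_0=0$. Its $i$-th *gap* is the maximal flat subwalk, possibly empty, just before step $t_i$. The *span* of this gap is $H(j(t_i)-j(t_{i-1}))$. The mean span is at most the length of the gap plus one. Over all players, there are at most $A(x)=O(n)$ gaps.

A gap is *long* if it has at least $|V|$ steps, and *short* otherwise. A player is *good* for $u$ if their first gap is long and all their short gaps have span $0$. By Cauchy–Schwarz, only $O(\sqrt{Q(x)})=O(n^{3/4})$ players have a short first gap. A short gap has non-zero span with probability at most $|V|/H$. So the mean number of good players is $n'=n-O(n^{3/4})$.

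Decompose each long gap into simple cycles and a simple path. Among these cycles, select one of least average cost per step, and call this average $\omega$. The cycles cover all but at most $|V|$ steps of the gap. So $\omega$ times the mean span is at most the cost of the gap plus $O(1)$.

Fix $u$. For each good player and each $v\in\{0,p,2p,\dots,kH-p\}$, build a new route as follows. Lengthen every long gap by $k$ times its span, and the first gap by $v$ further steps, by repeating the selected cycles. This is possible because the length of a simple cycle divides $p$. A sloped edge taken in step $t$ is now taken in step
$$t'=t+kHj(t)+v .$$
Give each new route weight $p/(kH)$, and call the resulting flow $y^u$. Let $y$ be the average of the flows $y^u$. Then $y$ has value $n'$, and
$$A(y)+B(y)\le A(x)+B(x)+k\big(B(x)+O(n)\big)+O(kHn)\le(k+1)\big(B(x)+O(n^{5/4})\big).$$

To bound $Q(y)$, note that $t'\equiv t\pmod p$ and $\lfloor(t'+u)/((k+1)H)\rfloor=j(t)$. Thus $t'$ determines both the block and the residue of $t$.

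Fix a sloped edge $e$, a block, and a residue modulo $p$. Let $X$ be the sum of $x_{e,t}$ over the corresponding steps $t$, of which there are at most $H/p$. In $y^u$, these traversals are spread over at most $(k+1)H/p$ steps, each with load at most $Xp/(kH)$. The sum of the squares of these loads is at most
$$\frac{k+1}{k^2}\cdot\frac pH\,X^2\ \le\ \frac{k+1}{k^2}\sum_tx_{e,t}^2 ,$$
by Cauchy–Schwarz. Summing, and using the convexity of $Q$, we obtain $Q(y)\le(k+1)Q(x)/k^2$.

Finally, fix a large $n$. Given $z$, take $k=\lceil\sqrt{z/n'}\rceil$ and scale $y$ by $z/n'\le k^2$. This gives
$$\Phi(z)\le k^2(k+1)\big(\mathrm{Opt}(n)+O(n^{5/4})\big).$$
Therefore
$$\limsup_{z\to\infty}\frac{\Phi(z)}{z^{3/2}}\le\frac{\mathrm{Opt}(n)+O(n^{5/4})}{(n')^{3/2}} .$$
Since $n'\sim n$, the lower limit of the right-hand side as $n\to\infty$ is $c$. ∎
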